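\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newcommand{\proof}{{\par\noindent {\bf Proof}\space\space}}
\newcommand{\proofbox}{\begin{flushright}$\Box$\end{flushright}}
\newcommand{\ch}{{\cal H}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\BErr}{B-Err}
\DeclareMathOperator{\Ldim}{L}
\DeclareMathOperator{\BLdim}{BL}
\DeclareMathOperator{\POB}{POB}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{The exact price of bandit information in realizable multiclass online classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

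\begin{abstract}
We study online learning of a class $H\subseteq Y^X$ with $k=|Y|$ labels in the model of \cite{DH13}, where each instance has a list of correct labels. They proved that, in the realizable case, bandit feedback increases the optimal expected number of mistakes by a factor of at most $8k\log k$. We show that the worst-case factor is exactly $k$, for every $k\ge2$. If each instance has a single correct label, the factor is $(1+o(1))k$. For lists of size at most $s$, it is $\Theta\big(\frac{k}{\log(2s)}+\frac{k}{\log(2k/s)}\big)$.

We also determine the best bound on the bandit error rate that is linear in the Littlestone dimension $\Ldim(H)$. Uniformly in $s$, it is $(1+o(1))\frac{(k-s)\ln k}{\ln(k/s)}\Ldim(H)$, which for unrestricted lists reads $(1+o(1))k\ln k\cdot\Ldim(H)$. Hence the bound $O(k\Ldim(H))$ conjectured by Daniely and Helbertal, which is known for $s=1$, is false in the model in which it was posed.
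\end{abstract}

\section{Introduction}
In online multiclass classification, a learner receives instances one at a time and predicts one of $k$ labels for each. With {\em full information}, it is then shown the correct labels. With {\em bandit} information, it is told only whether its own prediction was correct. Several labels may be correct at once. For example, a user might have accepted any of several recommendations.

A sequence of examples is {\em realizable} by a class $H$ if some hypothesis in $H$ is correct on all of it. The {\em error rate} of $H$ is the least expected number of mistakes that a learner can guarantee on such sequences. The learner may be randomized and need not be efficient. The {\em price of bandit information} is the ratio of the bandit error rate to the full-info error rate.

\cite{DH13} bounded the bandit error rate by $4k\log(k)\Ldim(H)$, where $\Ldim(H)$ is the Littlestone dimension, and deduced that the price is at most $8k\log k$. They conjectured that the first bound can be improved to $O(k\Ldim(H))$. This paper gives the sharp form of both bounds. The logarithm in the price can be removed, and the worst-case price is exactly $k$. The logarithm in the Littlestone bound cannot be removed, even by randomized learners. We also describe how the two bounds change when at most $s$ labels are correct in each step, for every $1\le s\le k$.

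\subsection{Related Work}
{\bf Deterministic learners.} The deterministic bandit mistake bound equals the bandit Littlestone dimension $\BLdim(H)$ \citep{DSBS11}. The inequality $\BLdim(H)=O(k\log k)\Ldim(H)$ is due to \cite{AL99} and \cite{DH13}. \cite{Long20} improved the factor to $(1+o(1))k\ln k$, which is optimal \citep{Long20,Geneson21}; see also \cite{GT24}. These upper bounds apply to lists as well. They give a price of at most $(2+o(1))k\ln k$, the best previous bound we know of for unrestricted lists. The lower bounds concern deterministic learners only.

{\bf Randomized learners.} The closest work is that of \cite{FHMM24}. For a single correct label they proved the bound $O(k\Ldim(H))$, and hence a price of $O(k)$. They left both the leading constant and the multi-label model open. We settle both. Their argument uses the fact that a correct prediction reveals the target's label, which is no longer true for lists. In the agnostic problem with $N$ experts, \cite{CIM25} recently closed a related gap between $\log_kN$ and $\log(N/k)$. Our results concern the realizable case only.

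{\bf Lists of correct labels.} Full-info learning with lists was characterized by \cite{RST24}, using set versions of the Littlestone dimension. \cite{SFLT26} point out that $\BLdim$ is the special case in which the lists are complements of singletons, and we use this viewpoint. That paper and \cite{PMB26} study feedback that includes a correct label, which a bandit learner does not receive.

\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} Let $Y=[k]$ with $k\ge2$, and let $1\le s\le k$ be an integer. A sequence $(x_1,Y_1),(x_2,Y_2),\ldots$ of instances $x_t\in X$ and lists $Y_t\subseteq Y$ is fixed in advance. In step $t$ the learner receives $x_t$, predicts $\hat y_t\in Y$, and errs if $\hat y_t\notin Y_t$. A {\em full-info} algorithm then sees $Y_t$. A {\em bandit} algorithm sees only $1(\hat y_t\in Y_t)$.

The sequence is {\em $s$-realizable} by a non-empty class $H$ if all its lists have size at most $s$ and some {\em target} $h^*\in H$ satisfies $h^*(x_t)\in Y_t$ for all $t$. Let $\Err_{H,s}(T)$ be the infimum, over randomized full-info algorithms, of the worst-case expected number of mistakes on $s$-realizable sequences of length at most $T$. Define $\BErr_{H,s}(T)$ in the same way for bandit algorithms. The worst-case {\em price of bandit information} is
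$$\POB(k,s)=\sup_{X,H,T}\frac{\BErr_{H,s}(T)}{\Err_{H,s}(T)}~,$$
where the supremum is over the cases with a positive denominator. The model of \cite{DH13} is $s=k$, and the single-label model is $s=1$.

Hypotheses may be partial functions, in which case ``$h(x)\in S$'' requires $h(x)$ to be defined. This covers the real-valued classes of \cite{DH13}: a vector of scores defines a label if that label wins by a margin of at least $1$. Our lower bounds use finite classes of total functions. For $V\subseteq H$ we write $V_x^y=\{h\in V:h(x)=y\}$.

{\bf The Littlestone dimensions.} Consider a complete rooted tree with instances on its internal nodes and lists on its edges. Each root-to-leaf path spells a sequence of pairs $(x_t,Y_t)$. The tree is {\em shattered} by $V$ if for each path some $h\in V$ satisfies $h(x_t)\in Y_t$ along the path. For non-empty $V$ we use two kinds of dimension.
\begin{itemize}
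\item $\Ldim_s(V)$ is the supremum of the depths of shattered binary trees in which the two edges leaving each node carry disjoint lists of size at most $s$. The {\em Littlestone dimension} is $\Ldim(V)=\Ldim_1(V)$. For $s>1$ this is a variant of the dimensions of \cite{RST24}.
\item $\BLdim(V)$ is the supremum of the depths of shattered $k$-ary trees in which the edges leaving each node carry the $k$ lists $Y\setminus\{y\}$, $y\in Y$.
\end{itemize}

\begin{theorem}\label{thm:background}\citep{Littlestone88,DSBS11}
Let $V$ be non-empty with $\Ldim(V)<\infty$. For every $x$, at most one of the non-empty classes $V_x^y$ has Littlestone dimension $\Ldim(V)$. Also, $\Err_{V,1}(T)\le\Ldim(V)$ for every $T$.
\end{theorem}

\subsection{Results}
We begin with the price of bandit information for unrestricted lists.

\begin{theorem}\label{thm:exact}
For every class $H$ and every $T$,
$$\BErr_{H,k}(T)\le k\cdot\Err_{H,k}(T)~,$$
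and a deterministic bandit algorithm achieves this bound. The factor is optimal: $\POB(k,k)=k$ for every $k\ge2$.
\end{theorem}

Next we bound the bandit error rate by the Littlestone dimension. The bound involves the logarithmic mean of $k$ and $s$,
$$\kappa(k,s)=\frac{k-s}{\ln(k/s)}\quad(s<k),\qquad \kappa(k,k)=k~.$$

\begin{theorem}\label{thm:ldim}
For every class $H$, every $1\le s\le k$ and every $T$,
$$\BErr_{H,s}(T)\le\kappa(k,s)\cdot\big(\ln k+\ln\ln(ek)+4\big)\cdot\Ldim(H)~.$$
Conversely, there are numbers $\gamma_k>0$ with $\gamma_k\to1$ such that for every $1\le s\le k$,
$$\sup_{X,H,T:\ 0<\Ldim(H)<\infty}\frac{\BErr_{H,s}(T)}{\Ldim(H)}\ge\gamma_k\cdot\kappa(k,s)\cdot\ln k~.$$
\end{theorem}

The best coefficient of $\Ldim(H)$ is therefore $(1+o(1))\kappa(k,s)\ln k$, uniformly in $s$. It is asymptotic to $k$ for $s=1$, to $k/(1-\alpha)$ for $s=\lfloor k^\alpha\rfloor$ with fixed $0<\alpha<1$, and to $k\ln k$ for $s=k$. So the conjectured bound $O(k\Ldim(H))$ holds precisely when $s\le k^{1-\Omega(1)}$. For unrestricted lists, randomization does not improve even the leading constant in the deterministic bound of \cite{Long20}. This agrees with Theorem \ref{thm:exact}, because lists can make the full-info error rate much larger than $\Ldim(H)$.

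For $s=1$ the full-info error rate can be as small as $\Ldim(H)/2$, so Theorem \ref{thm:ldim} gives a price of at most $(2+o(1))k$. We remove the factor $2$.

\begin{theorem}\label{thm:single}
$\POB(k,1)=(1+o(1))k$ as $k\to\infty$.
\end{theorem}

The price is thus about $k$ at both ends of the range of $s$. In between it is smaller.

\begin{theorem}\label{thm:lists}
For all $k\ge2$ and $1\le s\le k$, with absolute implied constants,
$$\POB(k,s)=\Theta\left(\frac{k}{\ln(2s)}+\frac{k}{\ln(2k/s)}\right)~.$$
\end{theorem}
For example, if at most $\sqrt k$ labels are correct in each step, then the price is $O(k/\log k)$ for every class.

\subsection{Proof techniques}
The upper bound in Theorem \ref{thm:exact} is short. It avoids $\Ldim(H)$ altogether, and uses a random path in a bandit Littlestone tree as an adversary for the {\em full-info} learner.

All the bandit lower bounds come from one construction. The hypotheses give pairwise independent labels, as in \cite{Long20}, and the target's label is hidden in a random list. With lists of size $s$, the learner errs with probability about $1-s/k$ and gains about $\frac1k\ln(k/s)$ nats per step. The ratio of these quantities is $\kappa(k,s)$. To make this precise, we stop the game when the learner's rule first correlates with the target. We then combine the orthogonality argument of statistical query lower bounds \citep{BFJKMR94} with a change of measure, as in \cite{ACFS02}.

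The other bandit upper bounds come from one algorithm. Like those of \cite{AL99}, \cite{DH13} and \cite{Long20}, it keeps a weighted collection of subclasses and splits those that voted for a wrong prediction. It also learns from correct predictions, although these need not rule out any hypothesis. It does so by adding new subclasses and keeping the old ones. The reward is importance weighted, as in \cite{ACFS02}, and the sampling rule resembles the inverse gap weighting of \cite{AbeLong99}. We obtain the sharp constant by tuning both to a tangent of the concave function $(1-\tau)/\ln(1/\tau)$.

The three applications differ in how a subclass is weighted. Theorem \ref{thm:ldim} uses $\Ldim$ and Theorem \ref{thm:lists} uses $\Ldim_s$. Theorem \ref{thm:single} uses the randomized full-info error rate itself as a dimension, in the spirit of \cite{FHMM23}.

\section{Proofs}
We write $\kl(a\|b)$ for the relative entropy, in nats, between Bernoulli distributions with means $a$ and $b$. For $0<\tau\le1$ let
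$$g(\tau)=\int_0^1\tau^z\,dz~.$$
Then $g(\tau)=(1-\tau)/\ln(1/\tau)$ for $\tau<1$, and $\kappa(k,s)=k\,g(s/k)$. The integral shows that $g$ is increasing and concave, that $\tau\le g(\tau)\le1$, and that $g(r\tau)\le r\,g(\tau)$ for $1\le r\le1/\tau$.

\subsection{Theorem \ref{thm:exact}}
{\bf Upper bound.} Let $b=\min\{T,\BLdim(H)\}$. Take a shattered $k$-ary tree of depth $b$ as in the definition of $\BLdim$, and present a uniformly random path to a full-info learner. The sequence is realizable. In each step, the label missing from the list is uniform and independent of the prediction. Hence $\Err_{H,k}(T)\ge b/k$.

It remains to give a deterministic bandit algorithm with at most $b$ mistakes. This is trivial if $b=T$. Otherwise we use the algorithm of \cite{DSBS11}, whose analysis applies to lists without change. It keeps a class $V$ that contains the target, initially $H$. Given $x$, there is a label $y$ for which $V'=\bigcup_{z\ne y}V_x^z$ is empty or satisfies $\BLdim(V')<\BLdim(V)$, since otherwise $V$ would shatter a deeper tree. The algorithm predicts this $y$, and replaces $V$ by $V'$ if it errs. It errs at most $\BLdim(H)$ times.

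{\bf Lower bound.} We state the main step in a form that also serves the other theorems. Let $2\le p\le k$. A class $H\subseteq[p]^X$ on a finite set $X$ is {\em pairwise independent} if, for uniform $x\in X$, the labels $h(x)$, $h\in H$, are uniform on $[p]$ and pairwise independent. For $0\le\rho<1$, a {\em $\rho$-padding} assigns to each $y\in[p]$ a random list $S\subseteq[p]$ that always contains $y$, and contains each other label of $[p]$ with probability $\rho$.

\begin{claim}\label{claim:lower}
Fix $p$ and a $\rho$-padding whose lists have size at most $s$. Let
$$\sigma=\frac1p+\Big(1-\frac1p\Big)\rho,\qquad I=\frac1p\ln\frac1\sigma+\Big(1-\frac1p\Big)\kl(\rho\|\sigma)~.$$
If $H\subseteq[p]^X$ is pairwise independent, $|H|=N$ and $T=\lceil\ln^2N\rceil$, then, as $N\to\infty$,
$$\BErr_{H,s}(T)\ge(1-o(1))\,\frac{1-\sigma}{I}\,\ln N~.$$
\end{claim}
\proof
Draw $h^*\in H$ and $x_1,\ldots,x_T\in X$ uniformly and independently. Obtain each $Y_t$ by padding $h^*(x_t)$, with fresh randomness. The sequence is $s$-realizable and does not depend on the learner, so by averaging it suffices to consider deterministic learners. A prediction outside $[p]$ is always wrong, and can be replaced by predicting $1$ and proceeding as if this were wrong. We therefore assume that all predictions lie in $[p]$.

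Let $o_t=1(\hat y_t\in Y_t)$. The history $(x_i,o_i)_{i<t}$ determines a function $f_t:X\to[p]$ with $\hat y_t=f_t(x_t)$. Let $P$ be the law of $(h^*,x_1,o_1,\ldots,x_T,o_T)$. Let $Q$ be the law under which these variables are independent, $h^*$ and the $x_t$ are uniform, and the $o_t$ are Bernoulli with mean $\sigma$.

{\em Few hypotheses correlate with $f_t$.} For $f:X\to[p]$ put $\phi_f(x,y)=1(f(x)=y)-1/p$. Under the inner product $\inner{\phi,\phi'}=\E_x\sum_{y\in[p]}\phi(x,y)\phi'(x,y)$ we have
$$\inner{\phi_f,\phi_h}=\Pr_x\big(f(x)=h(x)\big)-\frac1p~.$$
So all these vectors have norm at most $1$, and the $\phi_h$, $h\in H$, are orthogonal. By Bessel's inequality, $\sum_{h\in H}\inner{\phi_f,\phi_h}^2\le1$. Hence, for $\eta=1/\ln N$, the set
$$\Gamma_t=\{h\in H:|\inner{\phi_{f_t},\phi_h}|>\eta\}$$
has at most $\eta^{-2}$ elements. Call step $t$ {\em blind} if $h^*\notin\Gamma_1\cup\cdots\cup\Gamma_t$, and let $\theta\le T$ be the number of blind steps. Under $Q$, the target is independent of the sets $\Gamma_t$. Therefore
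\begin{equation}\label{eq:Q}
Q(\theta<T)\le\frac{T}{\eta^2N}=e^{-M},\qquad\text{where } M=\ln\frac{\eta^2N}{T}=(1-o(1))\ln N~.
\end{equation}

{\em A blind step carries little information.} Let $U_t=(x_t,o_t)$ if step $t$ is blind, and $U_t=\bot$ otherwise. Let $U=(h^*,U_1,\ldots,U_T)$. The variables $h^*,U_1,\ldots,U_{t-1}$ determine whether step $t$ is blind. Condition on them. If the step is not blind, then $U_t=\bot$ under both laws. If it is blind, then $\alpha_t=\Pr_x(f_t(x)=h^*(x))$ is within $\eta$ of $1/p$, and $x_t$ is uniform under both laws. Given $x_t$, under $P$ the bit $o_t$ equals $1$ if $f_t(x_t)=h^*(x_t)$, and has mean $\rho$ otherwise. So the conditional relative entropy of $U_t$ is
$$\alpha_t\ln\frac1\sigma+(1-\alpha_t)\kl(\rho\|\sigma)\le I+\eta K,\qquad\text{where } K=\ln\frac1\sigma+\kl(\rho\|\sigma)~.$$
By the chain rule, the two laws of $U$ satisfy $\KL(P_U\|Q_U)\le(I+\eta K)\E_P[\theta]$.

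{\em There are many blind steps.} The event $\theta<T$ is determined by $U$. We apply data processing, the inequality $\kl(a\|b)\ge a\ln(1/b)-\ln2$, Equation (\ref{eq:Q}) and Markov's inequality. For large $N$ they give
$$\KL(P_U\|Q_U)\ge P(\theta<T)\,M-\ln2\ge\Big(1-\frac{\E_P[\theta]}{T}\Big)M-\ln2~.$$
Comparing the two bounds,
$$\E_P[\theta]\ge\frac{M-\ln2}{I+\eta K+M/T}=(1-o(1))\frac{\ln N}{I}~.$$
In a blind step, the conditional probability of a mistake is $(1-\alpha_t)(1-\rho)\ge1-\sigma-\eta$. So the expected number of mistakes is at least $(1-\sigma-\eta)\E_P[\theta]$.
\proofbox

Let $\lambda=\ln\frac{k}{k-1}$. On the full-info side we need a bound with the right constant.

\begin{claim}\label{claim:finite}
For every finite $H\subseteq Y^X$ and every $T$, $\Err_{H,k}(T)\le\frac{\ln|H|}{k\lambda}$.
\end{claim}
\proof
Let $V_t$ be the set of hypotheses that are correct in all steps before $t$. Let $\pi_y$ be the fraction of $V_t$ that labels $x_t$ by $y$. If some $\pi_y=1$, predict $y$, which is correct. Otherwise predict $y$ with probability proportional to $\ln\frac1{1-\pi_y}$. By convexity, these numbers sum to at least $k\lambda$. So the probability of a mistake is at most
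$$\frac1{k\lambda}\ln\frac1{\prod_{y\notin Y_t}(1-\pi_y)}\le\frac1{k\lambda}\ln\frac1{1-\sum_{y\notin Y_t}\pi_y}=\frac1{k\lambda}\ln\frac{|V_t|}{|V_{t+1}|}~.$$
Sum over $t$.
\proofbox

Now let $p=k$ and $X=[k]^N$, and let $H$ consist of the $N$ coordinate projections. This class is pairwise independent. Pad a label by adding each other label independently with probability $\rho\in(0,1)$. Then $1-\sigma=(1-\frac1k)(1-\rho)$ and $\sigma-\rho=(1-\rho)/k$. Using $\ln z\le z-1$,
$$I=\frac1k\ln\frac1\sigma+\Big(1-\frac1k\Big)\rho\ln\frac\rho\sigma+(1-\sigma)\lambda
\le\frac{1-\sigma}{k\sigma}-\frac{\rho(1-\sigma)}{k\sigma}+(1-\sigma)\lambda~.$$
Letting $N\to\infty$ in Claims \ref{claim:lower} and \ref{claim:finite}, we obtain
$$\POB(k,k)\ge\frac{k\lambda(1-\sigma)}{I}\ge\frac{k\lambda}{\lambda+\frac{1-\rho}{k\sigma}}~.$$
The right-hand side tends to $k$ as $\rho\to1$. This proves Theorem \ref{thm:exact}.

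\subsection{Theorem \ref{thm:ldim}}
{\bf Upper bound.} Fix $T$ and $0\le\epsilon<\frac12$. An {\em $\epsilon$-weighting} of $H$ is a sequence $w_1,\ldots,w_{T+1}$ of real functions on the subsets of $H$, with $w_t(\emptyset)=0$, such that for all non-empty $V$ and all $t\le T$:
\begin{enumerate}
\item[(a)] $w_t(V)\ge w_{t+1}(V)\ge1$.
\item[(b)] For every $x$ there is a label $y_0$ with
$$w_{t+1}(V_x^{y_0})\le w_t(V)\qquad\text{and}\qquad\sum_{y\ne y_0}w_{t+1}(V_x^y)\le\epsilon\,w_t(V)~.$$
\end{enumerate}
We fix one such $y_0$ for each $V,t,x$, and say that $V$ {\em votes} for it.

\begin{claim}\label{claim:alg}
If $H$ has an $\epsilon$-weighting, then for every $s$,
$$\BErr_{H,s}(T)\le\frac{\kappa(k,s)}{1-2\epsilon}\,\ln w_1(H)~.$$
\end{claim}
\proof
Let $c=\kappa(k,s)/(1-2\epsilon)$. Write the tangent to $g$ at $s/k$ as $\tau\mapsto\tau A+(1-\tau)B$. Explicitly, $B=\int_0^1(1-z)(s/k)^z\,dz$ and $A=B+g'(s/k)$. Then $A>B>0$, and
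\begin{equation}\label{eq:tangent}
g(\tau)\le\tau A+(1-\tau)B\quad\text{for } 0<\tau\le1,\qquad sA+(k-s)B=\kappa(k,s)~.
\end{equation}

The algorithm keeps a finite multiset $\ch_t$ of pairs $(V,m)$, where $V\subseteq H$ is a class and $m$ is its {\em mass}. Pairs with an empty class or zero mass are always discarded. The {\em capacity} of $\ch_t$ is $C_t=\sum_{(V,m)\in\ch_t}m\,w_t(V)$. Given the instance $x=x_t$, define
$$\pi_y=\frac1{C_t}\sum_{\substack{(V,m)\in\ch_t\\ V\text{ votes for }y}}m\,w_t(V),\qquad
\nu_y=\frac1{C_t}\sum_{\substack{(V,m)\in\ch_t\\ V\text{ does not vote for }y}}m\,w_{t+1}(V_x^y)~,$$
\begin{equation}\label{eq:udelta}
u_y=c(1-\epsilon)\pi_y,\qquad\delta_y=c(\epsilon\pi_y+\nu_y)~.
\end{equation}
We have $\sum_y\pi_y=1$ and, by (b), $\sum_y\nu_y\le\epsilon$. Hence $\sum_y\delta_y\le2\epsilon c$.

\begin{algorithm}[ht]
\caption{}\label{algo:main}
\begin{algorithmic}[1]
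\STATE Let $\ch_1=\{(H,1)\}$.
\FOR{$t=1,\ldots,T$}
\STATE Receive $x=x_t$ and compute $u_y,\delta_y$ by Equation (\ref{eq:udelta}).
\IF{$u_y\ge1$ for some $y$}
\STATE Predict such a $y$, and set $a_y=0$.
\ELSE
\STATE Set $a_y=(1-u_y)/(B+\delta_y)$ for all $y$, and $Z=\sum_y1/a_y$.
\STATE Predict $y$ with probability $1/(Za_y)$.
\ENDIF
\IF{the prediction $y$ is wrong}
\STATE Form $\ch_{t+1}$ by replacing each $(V,m)\in\ch_t$ that votes for $y$ with the pairs $(V_x^z,m)$, $z\ne y$.
\ELSE
\STATE Form $\ch_{t+1}$ by keeping each $(V,m)\in\ch_t$ and adding $(V_x^y,(e^{a_y}-1)m)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Run Algorithm \ref{algo:main} on an $s$-realizable sequence with target $h^*$. Let $\mu_t$ be the total mass of the pairs in $\ch_t$ whose class contains $h^*$. Then $\mu_1=1$. If the prediction is $y=h^*(x_t)$, it is correct, and $\mu_{t+1}=e^{a_y}\mu_t$. Any other prediction leaves $\mu_t$ unchanged: if it is wrong, a split class that contains $h^*$ passes it to exactly one part, and if it is correct, no added class contains $h^*$. By (a), $C_t\ge\mu_t\ge1$. So the potential
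$$\Phi_t=c\ln(C_t/\mu_t)$$
is non-negative, and $\Phi_1=c\ln w_1(H)$. It suffices to show that
$$\Delta_t=1(\hat y_t\notin Y_t)+\Phi_{t+1}-\Phi_t$$
has non-positive expectation given the past.

Suppose that $y$ is predicted. By (a) and (b), the ratio $C_{t+1}/C_t$ is at most $1-(1-\epsilon)\pi_y$ if $y$ is wrong, and at most $1+(e^{a_y}-1)(\pi_y+\nu_y)$ if $y$ is correct. Since $\ln(1+z)\le z$,
\begin{equation}\label{eq:step}
\Delta_t\le\begin{cases}1-u_y&\text{if } y\notin Y_t,\\[2pt]
(e^{a_y}-1)(u_y+\delta_y)-c\,a_y\cdot1(y=h^*(x_t))&\text{if } y\in Y_t.\end{cases}
\end{equation}
If $u_y\ge1$ and $a_y=0$, both expressions are non-positive. It remains to treat the steps in which the algorithm randomizes. There all $a_y$ are positive. Put
$$G_y=\frac{(e^{a_y}-1)(u_y+\delta_y)}{a_y}~.$$
Averaging Equation (\ref{eq:step}) over the prediction, and using $(1-u_y)/a_y=B+\delta_y$, gives
\begin{equation}\label{eq:drift}
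Z\cdot\E[\Delta_t\mid\text{past}]\le\sum_{y\notin Y_t}(B+\delta_y)+\sum_{y\in Y_t}G_y-c~.
\end{equation}
To bound $G_y$, let $\tau=e^{-a_y}$. By $g\le1$ and Equation (\ref{eq:tangent}),
\begin{eqnarray*}
\tau G_y+(1-\tau)(B+\delta_y)&=&\frac{1-\tau}{a_y}\big((u_y+\delta_y)+(1-u_y)\big)\\
&=&g(\tau)(1+\delta_y)\\
&\le&\tau(A+\delta_y)+(1-\tau)(B+\delta_y)~.
\end{eqnarray*}
Hence $G_y\le A+\delta_y$. Since $|Y_t|\le s$ and $A>B$, the right-hand side of Equation (\ref{eq:drift}) is at most
$$sA+(k-s)B+\sum_y\delta_y-c\le\kappa(k,s)+2\epsilon c-c=0~.$$
\proofbox

For $s=1$ the proof also covers the stronger adversary of \cite{FHMM24}, who is adaptive and need only keep the feedback consistent with some hypothesis. In that case define $\mu_t$ as the product of the factors $e^{a_y}$ of the correct predictions so far. This is the mass of every hypothesis consistent with the feedback, so again $\Phi_t\ge0$, and Equation (\ref{eq:step}) holds with the correct label in place of $h^*(x_t)$.

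To apply Claim \ref{claim:alg}, assume $\Ldim(H)<\infty$. Let $\beta=2k\ln(ek)$, and let $w_t(V)=\beta^{\Ldim(V)}$ for non-empty $V$. By Theorem \ref{thm:background}, this is an $\epsilon$-weighting with $\epsilon=k/\beta$. Here $\frac1{1-2\epsilon}=1+\frac1{\ln k}$ and $\ln\beta\le3\ln k$. Therefore
$$\frac{\ln\beta}{1-2\epsilon}\le\ln\beta+3\le\ln k+\ln\ln(ek)+4~,$$
which proves the upper bound.

{\bf Lower bound.} Let $p$ be the largest prime with $p\le k$, and identify $[p]$ with the field $\mathbb F_p$. We use the linear class of \cite{Long20}, with a shift included in the instance. Let $X=\mathbb F_p^n\times\mathbb F_p$ and
$$H_n=\{h_v:v\in\mathbb F_p^n\},\qquad h_v(z,b)=\inner{v,z}+b~.$$
For uniform $(z,b)$, the label $h_v(z,b)$ is uniform and independent of $z$. For $v'\ne v$, the difference $h_{v'}(z,b)-h_v(z,b)$ is uniform and depends only on $z$. So $H_n$ is pairwise independent. On an affine subspace of $\mathbb F_p^n$, the label of an instance is either constant or splits the subspace into affine subspaces of dimension one less. Hence $1\le\Ldim(H_n)\le n$.

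Let $r=\min\{s,p-1\}$. Pad a label by adding a uniformly random set of $r-1$ other labels from $[p]$. Then $\rho=\frac{r-1}{p-1}$ and $\sigma=\frac rp$. Bounding relative entropy by the $\chi^2$-divergence,
$$\kl(\rho\|\sigma)\le\frac{(\rho-\sigma)^2}{\sigma(1-\sigma)}=\frac{p-r}{r(p-1)^2}~.$$
Also, $\kappa(p,r)\le r\,\kappa(p,1)=r(p-1)/\ln p$. It follows that
$$\frac{I}{1-\sigma}\le\frac1{\kappa(p,r)}+\frac1{r(p-1)}\le\frac1{\kappa(p,r)}\Big(1+\frac1{\ln p}\Big)~.$$
Next, $\kappa(p,r)\ge\frac{p-1}{k}\kappa(k,s)$. For $r=s$ this holds because $g(s/p)\ge g(s/k)$. For $r=p-1$ it holds because $\kappa(p,r)\ge r$ and $\kappa(k,s)\le k$. Apply Claim \ref{claim:lower} with $N=p^n$ and $T_n=\lceil\ln^2N\rceil$. For fixed $k$ and $s$ we get
\begin{equation}\label{eq:linear}
\liminf_{n\to\infty}\frac{\BErr_{H_n,s}(T_n)}{n}\ge\gamma_k\,\kappa(k,s)\ln k,\qquad
\gamma_k=\frac{p-1}{k}\cdot\frac{\ln p}{\ln k}\cdot\frac{\ln p}{1+\ln p}~.
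\end{equation}
Every $\gamma_k$ is positive. By the prime number theorem $p/k\to1$, so $\gamma_k\to1$. This proves Theorem \ref{thm:ldim}.

\subsection{Theorem \ref{thm:single}}
We have $\kappa(k,1)\ln k=k-1$, and $\Err_{H_n,1}(T_n)\le n$ by Theorem \ref{thm:background}. So Equation (\ref{eq:linear}) gives $\POB(k,1)\ge\gamma_k(k-1)$.

For the upper bound, fix $H$ and $T$. For non-empty $V\subseteq H$ let $R_t(V)=\Err_{V,1}(T+1-t)$.

\begin{claim}\label{claim:recursion}
For every non-empty $V$, every $t\le T$ and every $x$, there is a distribution $q$ on $Y$ such that $R_{t+1}(V_x^y)\le R_t(V)-1+q_y$ whenever $V_x^y\ne\emptyset$.
\end{claim}
\proof
Let $\xi>0$. Take a full-info algorithm for $V$ and horizon $T+1-t$ whose error rate is at most $R_t(V)+\xi$. Let $q$ be the distribution of its first prediction on $x$. Prepending $(x,\{y\})$ to a sequence realizable by $V_x^y$ gives a sequence realizable by $V$, whose first step costs $1-q_y$ in expectation. So by simulating this step we obtain an algorithm for $V_x^y$ and horizon $T-t$, with error rate at most $R_t(V)+\xi-(1-q_y)$. Let $\xi\to0$ and take a limit point of the distributions $q$.
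\proofbox

Let $\beta=k\ln k$ and $\epsilon=(k+2\sqrt\beta)/\beta$. Then $\epsilon\to0$, and we assume that $k$ is large enough that $\epsilon<\frac12$. We check that $w_t(V)=\beta^{R_t(V)}$ is an $\epsilon$-weighting.

Property (a) holds because the error rate is non-negative and non-decreasing in the horizon. For (b), take $q$ from Claim \ref{claim:recursion}, so that $w_{t+1}(V_x^y)\le\beta^{q_y-1}w_t(V)\le w_t(V)$ for all $y$. Let $y_0$ maximize $q_y$. Every other label has $q_y\le\frac12$, so by convexity $\beta^{q_y}\le1+2q_y\sqrt\beta$. Summing gives $\sum_{y\ne y_0}\beta^{q_y-1}\le\epsilon$, as required. By Claim \ref{claim:alg},
$$\BErr_{H,1}(T)\le\frac{k-1}{1-2\epsilon}\Big(1+\frac{\ln\ln k}{\ln k}\Big)\Err_{H,1}(T)~.$$
The factor is $(1+o(1))k$ and depends only on $k$. This proves Theorem \ref{thm:single}.

\subsection{Theorem \ref{thm:lists}}
Let $F=\kappa(k,s)\ln k/\ln(2s)$. For $z\ge0$ we have $\frac1{1+z}\le g(e^{-z})\le\frac2{1+z}$, so $\kappa(k,s)=\Theta(k/\ln(2k/s))$. Since $\ln(2s)+\ln(2k/s)=\Theta(\ln k)$,
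$$F=\Theta\left(\frac{k}{\ln(2s)}+\frac{k}{\ln(2k/s)}\right)~.$$
As $\inf_k\gamma_k>0$, the theorem follows from the next two claims.

\begin{claim}
$\POB(k,s)\le32F$.
\end{claim}
\proof
Present a uniformly random path in a shattered binary tree as in the definition of $\Ldim_s$. The two lists at a node are disjoint, so every prediction is wrong with probability at least $\frac12$. Hence
\begin{equation}\label{eq:Ls}
\Err_{H,s}(T)\ge\tfrac12\min\{T,\Ldim_s(H)\}~.
\end{equation}

Suppose that $\Ldim_s(H)<\infty$. Let $\ell=\lfloor\log_2(2s)\rfloor$ and $\beta=18k^{1/\ell}$. We show that $w_t(V)=\beta^{\Ldim_s(V)}$ is a $\frac14$-weighting. Property (a) is clear. For (b), order the labels with $V_x^y\ne\emptyset$ as $y_1,y_2,\ldots$, so that $\Ldim_s(V_x^{y_j})$ is non-increasing. Let $V$ vote for $y_1$, or for any label if there is none.

For $j\ge2$ put $i(j)=\min\{\lfloor\log_2j\rfloor,\ell\}$. Build a binary tree of depth $i(j)$, with $x$ at every internal node, by repeatedly halving the set $\{y_1,\ldots,y_{2^{i(j)}}\}$. The two halves at a node are its lists, and they have size at most $2^{\ell-1}\le s$. At the leaf of a label $y$, attach a tree of depth $\Ldim_s(V_x^{y_j})$ shattered by $V_x^y$. This shows that $\Ldim_s(V)\ge\Ldim_s(V_x^{y_j})+i(j)$. Therefore
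$$\sum_{j\ge2}\frac{w_{t+1}(V_x^{y_j})}{w_t(V)}\le\sum_{j=2}^k\beta^{-i(j)}\le\sum_{i\ge1}\Big(\frac2\beta\Big)^i+k\beta^{-\ell}\le\frac18+\frac1{18}<\frac14~.$$

Since $\ell\ge\frac12\ln(2s)$ and $\ln(2s)\le2\ln k$, we have $\ln\beta\le8\ln k/\ln(2s)$ and $F\ge\frac12$. Claim \ref{claim:alg} gives $\BErr_{H,s}(T)\le16F\Ldim_s(H)$. Together with $\BErr_{H,s}(T)\le T$, this yields
$$\BErr_{H,s}(T)\le16F\min\{T,\Ldim_s(H)\}~,$$
which also holds if $\Ldim_s(H)=\infty$. Now apply Equation (\ref{eq:Ls}).
\proofbox

\begin{claim}
$\POB(k,s)\ge\gamma_kF/2$.
\end{claim}
\proof
By Equation (\ref{eq:linear}), it suffices to show that $\Err_{H_n,s}(T)\le2n\ln(2s)$ for all $T$. Identify $H_n$ with $\mathbb F_p^n$. The full-info learner keeps a collection of affine subspaces, initially $\{\mathbb F_p^n\}$, and gives a subspace $V$ the weight $(2s)^{\dim V}$. On $x_t$, it draws a subspace with probability proportional to its weight, and predicts like an arbitrary member of it. After seeing $Y_t$, it replaces each $V$ by the non-empty classes $V_{x_t}^y$, $y\in Y_t$.

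Call $V$ {\em good} if all its members give $x_t$ the same label and this label is in $Y_t$. A good subspace is unchanged. Any other subspace disappears or is replaced by at most $s$ subspaces of dimension one less, so it loses at least half of its weight. Let $b_t$ be the fraction of the weight on subspaces that are not good. The learner errs with probability at most $b_t$, and the total weight is multiplied by at most $1-b_t/2\le e^{-b_t/2}$. The total weight starts at $(2s)^n$. It stays at least $1$, because some subspace contains the target. Hence $\sum_tb_t\le2n\ln(2s)$.
\proofbox

\section{Conclusion and future work}
In the realizable model of \cite{DH13}, the worst-case price of bandit information is exactly $k$, and the best coefficient of the Littlestone dimension is $(1+o(1))k\ln k$. For every bound on the list size, we found the coefficient up to a factor of $1+o(1)$ and the price up to a constant factor. For a single correct label we also found the leading constant of the price.

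We do not know whether $\POB(k,s)\le k$ for all $k$ and $s$, even for $s=1$. The leading constant of $\POB(k,s)$ for intermediate $s$ is also open.

Our lower bounds rely on pairwise independence. It would be interesting to know whether the factor $\log k$ is needed for large-margin linear classifiers with unrestricted lists. Finally, Algorithm \ref{algo:main} may keep exponentially many classes, so our results do not address the computational price of bandit information.

\end{document}
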